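Claude

*Autonomous unpublished manuscript*

Research Article

# The Tomographic Split Feasibility Problem and Its Area Law up to Logarithmic Factors

Projection algorithms for the tomography model $Ax=y$, $x\ge0$ find some feasible point. We ask for which images, and with how many rays, this point must be the true image. The grid has $n^d$ pixels, with $d\ge2$ fixed, and the entries of $A$ are intersection lengths. An image has thickness at most $\tau$ if every cube of side $t$ contains at most $\tau t^{d-1}$ of its positive pixels. For $1\le\tau\le n$, we construct one system of $\tau n^{d-1}(\log n)^{O(1)}$ rays that determines all nonnegative images of thickness at most $\tau$, with polynomial stability. Up to the logarithmic factor, this many rays are needed even for one known shape of thickness $\tau$ and width at most $n/2$ at an unknown position. For the class of images with at most $s$ positive pixels, where $s\ge(\log n)^d$, a second construction removes the logarithmic gap.

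## 1. Introduction

The split feasibility problem (SFP) of Censor and Elfving [1] asks for a point of one convex set that a given matrix maps into another. Qu and Liu [2] motivate their algorithm for it by a discretized model of X-ray tomography [3], which we state in dimension $d\ge2$. Let $n\ge2$ and $\Gamma=\{0,\dots,n-1\}^d$, and identify $j\in\Gamma$ with the pixel $j+[0,1)^d$. Given $I$ straight lines, called rays, let $A_{ij}$ be the length of the $i$th ray inside pixel $j$. An image $x\in\mathbb R_+^\Gamma$ produces the data $y=Ax$, and the SFP is

$$\text{find } x'\ge0\quad\text{such that}\quad Ax'=y. \tag{1}$$

For (1), the memory gradient projection algorithm of [2] reads

$$w^k=x^k+\theta_k(x^k-x^{k-1}),\qquad x^{k+1}=\big[w^k-\lambda_kA^T(Aw^k-y)\big]_+, \tag{2}$$

where $\lambda_k=\|Aw^k-y\|_2^2/\|A^T(Aw^k-y)\|_2^2$, and $\lambda_k=0$ if $Aw^k=y$. By [2, Theorem 7], the iterates converge to a solution of (1) if

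$$0\le\theta_k\le\theta<1,\qquad \sum_k\theta_k\|x^k-x^{k-1}\|_2^2<\infty. \tag{3}$$

The limit need not be $x$. We say that the rays *determine* $x$ if it is the only solution of (1). Which images can a given number of rays determine?

Much of the earlier work counts complete views instead of rays. Rényi [4] showed that $s+1$ directions determine $s$ points in the plane. Far fewer generic directions suffice [5], but a generic direction puts each lattice point on a line of its own. Recently, any $(3+o(1))\sqrt s$ directions were shown to determine an $s$-point lattice set among lattice sets [6]. With the shortest lattice directions, [4] and [6] use on the order of $s^{3/2}n$ and $s^{3/4}n$ line sums in the plane.

In compressed sensing, Petra and Schnörr [7] analyzed random supports for axis-parallel views, whose worst-case sparsity threshold is a constant. Alberti et al. [8] recover $s$-term wavelet expansions from about $s$ views, each containing a continuum of rays. Jørgensen and Sidky [9] observed numerically that tomographic matrices perform almost like Gaussian matrices on scattered supports, and differently on spatially correlated ones.

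We show that the relevant quantity is a local one. A *cube of side $t$* is a lattice translate of $\{0,\dots,t-1\}^d$. The *thickness* of a finite set $S\subset\mathbb Z^d$ is

$$\operatorname{th}(S)=\max\left\{\frac{|S\cap B|}{t^{d-1}}:\ B\text{ is a cube of side }t\ge1\right\}.$$

A bound on the thickness is a Frostman-type condition, or an area law: the number of points in a cube is controlled by its surface area. The thickness of an image is that of its support. With constants depending on $d$, the results are as follows.

1. For $1\le\tau\le n$, one system of $\tau n^{d-1}(\log n)^{O(1)}$ rays determines every image of thickness at most $\tau$. It determines none whose thickness exceeds $\tau$ by a certain polylogarithmic factor (Theorem 7).
2. Any system that determines half of the translates of a shape $S$ of width at most $n/2$ has at least a constant times $\operatorname{th}(S)n^{d-1}$ rays (Proposition 4).
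3. For $(\log n)^d\le s\le n^d$, the least number of rays determining all images with at most $s$ positive pixels has exact order $s^{1/d}n^{d-1}$ (Theorem 11).

In the plane, for example, $n$ randomly scattered pixels can be recovered from $n(\log n)^{O(1)}$ rays. A solid square of $n$ pixels at an unknown position needs order $n^{3/2}$.

Several tools are borrowed. Lemma 2 is a form of the differencing rule for box splines [10], and Section 3 adapts the unique-neighbor argument for expanders [11]. Section 4 uses a rational view, as in Katz [12], and an encoding argument in the spirit of Kleitman and Winston [13].

Section 2 contains the basic lemmas and the lower bound. Section 3 treats images of bounded thickness, and Section 4 treats sparse images. Section 5 records what remains open.

## 2. Preliminaries

Throughout, $C,C_0,C_1,\dots$ are positive constants depending only on $d$, and $C$ may change between occurrences. For a vector, $|p|$ is the maximum norm. Arrays are extended by zero to $\mathbb Z^d$, and $h_S$ is the restriction of $h$ to $S$. A ray *meets* a set of pixels if it meets their union.

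**Lemma 1** (Chernoff bounds; see [14]). *If $Z$ is a sum of independent variables in $[0,1]$, then*

$$\mathbb P(Z\le\mathbb EZ/2)\le e^{-\mathbb EZ/8},\qquad \mathbb P(Z\ge\alpha)\le2^{-\alpha}\quad(\alpha\ge6\,\mathbb EZ).$$

*The first bound also holds for the sum of a sample drawn without replacement from numbers in $[0,1]$.*

For $a\in[0,1]^{d-1}$ and $p=(p',p_d)\in\mathbb R^d$, let $\pi_ap=p'-p_da$. The line $\ell(a,b)=\{(b+ta,t):t\in\mathbb R\}$ is the fiber of $\pi_a$ over $b$. For $h\in\mathbb R^\Gamma$ and $\ell=\ell(a,b)$, put

$$f_h=\sum_jh_j\mathbf 1_{j+[0,1)^d},\qquad \mathcal Xh(\ell)=\int f_h(b+ta,t)\,dt.$$

The measurement along $\ell$ is $(1+\|a\|_2^2)^{1/2}\mathcal Xh(\ell)$. For $0<\varepsilon<1$ and $v\in\mathbb Z^d$, define

$$m_\ell(v)=\varepsilon^{-1}\int\mathbf 1_{v+[0,\varepsilon)^d}(b+ta,t)\,dt\in[0,1].$$

We say that $\ell$ *touches* $v$ if $m_\ell(v)>0$. Let $\sigma_i$ translate arrays by one step in the positive $i$th direction, and let $\Delta=\prod_{i=1}^d(1-\sigma_i)$. This operator is injective on finitely supported arrays.

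**Lemma 2.** *(a) We have $\int m_\ell(v)\,db=\varepsilon^{d-1}$. The line touches $v$ if $b\in\pi_av+(0,\varepsilon)^{d-1}$, and only if $|b-\pi_av|\le\varepsilon$.*

*(b) For every $h\in\mathbb R^\Gamma$,*

$$\varepsilon\sum_vm_\ell(v)(\Delta h)_v=\sum_{e\in\{0,1\}^d}(-1)^{e_1+\dots+e_d}\,\mathcal Xh(\ell-\varepsilon e). \tag{4}$$

*Proof.* The map $(b,t)\mapsto(b+ta,t)$ preserves volume. The sufficient condition in (a) makes the line enter the small cube through its bottom face. The necessary condition follows from $\pi_a([0,\varepsilon]^d)\subset[-\varepsilon,\varepsilon]^{d-1}$.

For (b), start from

$$\mathbf 1_{[j,j+1)}-\mathbf 1_{[j+\varepsilon,j+1+\varepsilon)}=\mathbf 1_{[j,j+\varepsilon)}-\mathbf 1_{[j+1,j+1+\varepsilon)}.$$

Take the product of these identities over the coordinates, sum against $h$, and integrate along $\ell$. ∎

Thus $2^d$ parallel rays act as one ray that sees only tiny cubes at the grid vertices. To estimate how often it sees two of them, set

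$$G(p)=|p|^{1-d}\ \text{ if }|p|=|p_d|>0,\qquad G(p)=0\ \text{ otherwise}\qquad(p\in\mathbb Z^d).$$

**Lemma 3.** *Let $E\subset\mathbb Z^d$ be finite and nonempty, and let $r\ge1$.*

*(a) For $p\in\mathbb Z^d\setminus\{0\}$ and $0<\alpha<1$, the set $\{a\in[0,1]^{d-1}:|\pi_ap|\le\alpha\}$ has measure at most $(2\alpha)^{d-1}G(p)$.*

*(b) $\sum_{p\in E,\,|p|\le r}G(p)\le C\operatorname{th}(E)\log(2r)$.*

*(c) $\sum_{|p|\le r}G(p)\le2\cdot3^{d-1}r$ and $\sum_{p\in E}G(p)\le3^d|E|^{1/d}$.*

*Proof.* If $|p'|>|p_d|$, then $|\pi_ap|\ge1$. Otherwise each $a_i$ is confined to an interval of length $2\alpha/|p_d|$. This proves (a).

Each shell $2^j\le|p|<2^{j+1}$ contributes at most $4^{d-1}\operatorname{th}(E)$ to (b). Each nonzero value of $p_d$ contributes at most $3^{d-1}$ to the first sum in (c). For the second sum, split at $r=|E|^{1/d}$; the outer part is at most $|E|r^{1-d}=r$. ∎

**Proposition 4.** *Consider any system of $I$ rays.*

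*(a) If it determines $x$, then each cube $B$ is met by at least $|B\cap\operatorname{supp}x|$ rays.*

*(b) Let $\emptyset\ne S\subset\{0,\dots,\lfloor n/2\rfloor-1\}^d$. If the system determines $\mathbf 1_{S+p}$ for at least half of the $p\in\{0,\dots,\lceil n/2\rceil\}^d$, then*

$$I\ge\tfrac12\operatorname{th}(S)(n/6)^{d-1}.$$

*Proof.* With fewer rays in (a), some nonzero $h\in\ker A$ is supported in $B\cap\operatorname{supp}x$. Adding a small multiple of $h$ to $x$ gives another solution of (1).

For (b), let a cube $B$ of side $t$ attain $\operatorname{th}(S)$, and put $\nu=\lceil n/2\rceil+1$. Fix a ray, and let $i$ index a largest component of its direction in absolute value. For each value of $p_i$, the ray meets $B+p$ for at most $(2t+1)^{d-1}$ choices of the other coordinates. Double counting and (a) give $I\nu(3t)^{d-1}\ge\frac12\nu^d\operatorname{th}(S)t^{d-1}$. ∎

## 3. The Multiscale Ray System and Its Area Law

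Fix $1\le\tau\le n$. Let $N$ be the power of two with $2^{d+3}n\le N<2^{d+4}n$. For a sufficiently small $\eta_0=\eta_0(d)>0$, set

$$L=\log_2N,\qquad \eta=\eta_0L^{-d},\qquad \tau'=2^d\tau/\eta,\qquad D=L^2/\eta,$$

$$\varepsilon^{d-1}=\frac1{D\tau'},\qquad \mu=\Big(\frac{\varepsilon}{6N}\Big)^{d-1}.$$

A *scale* is a vector $r\in\{1,2,4,\dots,N/2\}^d$, so there are $L^d$ scales. For each scale, put

$$\rho_i=\lceil\eta r_i\rceil,\qquad q=\rho_1\cdots\rho_d,\qquad \Omega_r=\{p\in\mathbb Z^d:|p_i|<\rho_i\text{ for all }i\}.$$

The scale is *active* if $\min_i\rho_i\le\tau'$.

**Construction 5.** For each active scale, independently draw $M=\lceil D/(\mu q)\rceil$ lines $\ell(a,b)$, called *probes*. Here $b$ is uniform in $[-3N,3N]^{d-1}$, and $a$ is independently uniform in

$$\{a\in[1/2,1]^{d-1}:|\pi_ap|>2\varepsilon\text{ for all }p\in\Omega_r\setminus\{0\}\}. \tag{5}$$

For each probe $\ell$, take as rays the bundle

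$$\ell-p-\varepsilon e,\qquad p\in\prod_i\{0,\dots,2r_i-2\},\quad e\in\{0,1\}^d. \tag{6}$$

Add the $n^{d-1}$ lines through the pixel centers parallel to the last axis. Discard rays that miss the grid.

**Remark 6.** The thickness of a lattice box is its shortest side. At an active scale, therefore, $\operatorname{th}(\Omega_r)\le2\tau'$. By Lemma 3, the slopes excluded in (5) have measure at most $C\varepsilon^{d-1}\tau'L\le C\eta_0$. So (5) fills at least half of $[1/2,1]^{d-1}$ when $\eta_0$ is small. Also $q\le\tau'N^{d-1}$, whence $\mu q\le1$ and

$$D\le M\mu q\le2D. \tag{7}$$

**Theorem 7.** *Let $d,n\ge2$ and $1\le\tau\le n$. Put $\tau^*=C_0\tau(\log n)^{(d+2)^2}$, with $C_0$ sufficiently large. With probability at least $1-1/n$, Construction 5 has the following properties.*

*(i) Every cube of side $t$ in $\Gamma$ is met by at most $\tau^*t^{d-1}$ rays. In particular, $I\le\tau^*n^{d-1}$.*

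*(ii) For all $x,x'\in\mathbb R_+^\Gamma$ and all $S\subset\Gamma$ with $\operatorname{th}(S)\le\tau$,*

$$\|x'-x\|_1\le4\|x_{\Gamma\setminus S}\|_1+C_0n^{d+2}\|Ax'-Ax\|_1. \tag{8}$$

*(iii) Every nonnegative image of thickness at most $\tau$ is determined, and none of thickness greater than $\tau^*$ is determined.*

*Proof.* The constants in Steps 1–3 do not depend on $\eta_0$, which is fixed in Step 4.

*Step 1: collisions between probes.* At each scale, tile $\mathbb Z^d$ by boxes with sides $\rho_1,\dots,\rho_d$. Those meeting $\{0,\dots,2N-1\}^d$ are the *cells*. We align the tiling at the origin, so the cells lie in $\{0,\dots,3N-1\}^d$. A nonempty family of cells is *thin* if its union has thickness at most $\tau'$.

Fix an active scale. By (5), a probe touches at most one point of each cell. Lemmas 2(a) and 3(a) and Remark 6 give, for distinct points $v,w$ of the cells,

$$\mathbb E\,m_\ell(v)=\mu,\qquad \mathbb P(\ell\text{ touches }v\text{ and }w)\le C\mu\varepsilon^{d-1}G(v-w).$$

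Let $T$ be thin, and let $W\supset T$ be any family of cells. Define two quantities:

- $Z(T,W)$ is the number of probes touching at least two cells of $W$, one of which is in $T$.
- $Y(T)$ is the sum of $m_\ell(v)$ over the probes that touch exactly one point $v$ of $\bigcup T$.

Consider the triples $(\ell,v,w)$ in which a probe $\ell$ touches distinct points $v\in\bigcup T$ and $w\in\bigcup W$. By Lemma 3(b) and (7), their expected number is at most

$$CM\mu\varepsilon^{d-1}\cdot q|W|\cdot\tau'L\le C_1L|W|.$$

Hence $\mathbb EZ(T,W)\le C_1L|W|$. Taking $W=T$ also gives $\mathbb EY(T)\ge(D-C_1L)|T|\ge D|T|/2$.

Both quantities are sums of independent variables in $[0,1]$. There are at most $e^{CLj}$ pairs $T\subset W$ with $|W|=j$. Choose $C_2$ large and then $\eta_0$ small. By Lemma 1 and a union bound, with probability at least $1-1/(2n)$,

$$Y(T)\ge D|T|/4,\qquad Z(T,W)\le C_2L|W| \tag{9}$$

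at all active scales, for all thin $T$ and all $W\supset T$. We assume (9) in Steps 2–4.

*Step 2: isolating a thin family.* Let $g$ be supported on the cells of an active scale, and put $\mathcal E(g)=\sum_\ell|\sum_vm_\ell(v)g_v|$, summed over the probes of that scale. We claim that every thin $T$ satisfies

$$\frac{D|T|}{8}\min_{\bigcup T}|g|\le\mathcal E(g)+2C_2L\sum_{c}\max_c|g|, \tag{10}$$

where $c$ ranges over the cells.

Start with $W=T$. Call a probe *private* if it touches exactly one cell of $W$ and that cell is in $T$. While some cell outside $W$ is touched by more than $2C_2L$ private probes, add it to $W$. Each addition increases $Z(T,W)$ by more than $2C_2L$. At termination, (9) gives

$$2C_2L(|W|-|T|)\le C_2L|W|,$$

so $|W|\le2|T|$. The total weight of the private probes on $\bigcup T$ is then at least

$$Y(T)-Z(T,W)\ge(D/4-2C_2L)|T|\ge D|T|/8.$$

If a private probe $\ell$ touches $v\in\bigcup T$, then

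$$m_\ell(v)|g_v|\le\Big|\sum_wm_\ell(w)g_w\Big|+\sum_{\substack{c\notin W\\ \ell\text{ touches }c}}\max_c|g|.$$

Sum over the private probes. Each cell outside $W$ occurs at most $2C_2L$ times, which proves (10).

*Step 3: one scale of an array.* Let $h\in\mathbb R^\Gamma$, and let $S\subset\Gamma$ satisfy $\operatorname{th}(S)\le\tau$. For any scale $r$, define

$$H_{i,t}=\frac{1+\sigma_i+\dots+\sigma_i^{t-1}}t,\qquad g=g^r=\prod_i(H_{i,r_i}-H_{i,2r_i})h.$$

The convolution kernel here is $2^{-d}(r_1\cdots r_d)^{-1}$ times a signed sum of $2^d$ indicators of boxes with sides $r_i$. Thus $\|g\|_1\le\|h\|_1$, and $g$ is supported on the cells.

Since $\rho_i-1\le\eta r_i$, the cells meeting both such a box and its complement contain at most $((1+2\eta)^d-(1-2\eta)^d)r_1\cdots r_d$ points. The oscillation $\operatorname{osc}_cg=\max_cg-\min_cg$ is a seminorm. Summing over the entries of $h$ therefore gives

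$$q\sum_c\operatorname{osc}_cg\le C\eta\|h\|_1,\qquad\text{and hence}\qquad q\sum_c\max_c|g|\le C\|h\|_1. \tag{11}$$

Call a cell *heavy* if $|S\cap c|\ge\eta q$, and put $\gamma_c=\min_c|g|$. The other cells satisfy $\sum|S\cap c|\gamma_c\le\eta\|g\|_1$. By (11),

$$\|g_S\|_1\le C\eta\|h\|_1+q\sum_{c\text{ heavy}}\gamma_c. \tag{12}$$

The indicator of the union of the heavy cells is at most $(\eta q)^{-1}\sum_{p\in\Omega_r}\mathbf 1_{S+p}$. Since $|\Omega_r|\le2^dq$, this union has thickness at most $\tau'$. In particular, an inactive scale has no heavy cell.

At an active scale, use the identity

$$H_{i,t}-H_{i,2t}=(1-\sigma_i)\,\tfrac t2H_{i,t}^2.$$

It shows that $g$ is a combination, with coefficients in $[0,1]$, of the translates of $\Delta h$ by the vectors $p$ in (6). By (4), $\mathcal E(g)\le\varepsilon^{-1}\|A_rh\|_1$, where $A_r$ consists of the rows of scale $r$.

Order the heavy cells $c_1,c_2,\dots$ by decreasing $\gamma_c$. Applying (10) to the first $j$ of them and using (11), we obtain

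$$q\gamma_{c_j}\le\frac Cj\left(\frac LD\|h\|_1+\frac q{D\varepsilon}\|A_rh\|_1\right).$$

Summing over $j$ costs a factor $CL$. We have $L^2/D=\eta$, $q\le N^d$ and $1/\varepsilon\le D\tau'$. So (12) gives, at every scale,

$$\|g^r_S\|_1\le C\eta\|h\|_1+CL\tau'N^d\|A_rh\|_1, \tag{13}$$

with no last term at an inactive scale.

*Step 4: proof of (ii).* Telescoping gives $\sum_rg^r=\prod_i(1-H_{i,N})h$. In the expansion of the product, each term other than $h$ has $\ell_1$-norm at most $(n/N)\|h\|_1$ on $\Gamma$. Together these terms contribute at most $\|h\|_1/8$.

Sum (13) over the $L^d$ scales, and fix $\eta_0$ small enough that $C\eta L^d\le1/8$. Since $L\tau'\le Cn^2$,

$$\|h_S\|_1\le\tfrac14\|h\|_1+Cn^{d+2}\|Ah\|_1. \tag{14}$$

Now take $h=x'-x$. The axis-parallel rays give $|\sum_jh_j|\le\|Ah\|_1$, and the negative part of $h$ satisfies $h^-\le x$. Therefore

$$\|h\|_1=\sum_jh_j+2\|h^-\|_1\le\|Ah\|_1+2\|h_S\|_1+2\|x_{\Gamma\setminus S}\|_1.$$

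Inserting (14) proves (8).

*Step 5: proof of (i) and (iii).* Since $r_1\cdots r_d\le\eta^{-d}q$, (7) bounds the total number of lines in the bundles by

$$CL^d\eta^{-d}D/\mu\le CL^d\eta^{-d}D^2\tau'N^{d-1}\le C\tau L^{(d+2)^2}N^{d-1}.$$

Fix a cube $B$ of side $t$. Each line meets $B$ with probability at most $(t/N)^{d-1}$. The expected number meeting $B$ is thus at most $C\tau L^{(d+2)^2}t^{d-1}$.

Suppose two lines of one bundle, with lattice shifts $p$ and $\tilde p$, meet $B$. Then $|\pi_a(p-\tilde p)|\le4t$. If also $p_i=\tilde p_i$ for some $i$, then $a\in[1/2,1]^{d-1}$ forces $|p-\tilde p|\le12t$. One bundle therefore contributes at most

$$Ct^{d-1}\min_ir_i\le Ct^{d-1}\tau'/\eta\le C\tau L^{2d}t^{d-1}$$

lines. Divide the independent bundle counts by this bound and apply Lemma 1. For large $C_0$, their total exceeds $\tau^*t^{d-1}/2$ with probability at most $n^{-d-2}/2$. There are at most $n^{d+1}$ cubes in $\Gamma$, and the axis-parallel rays add only $t^{d-1}$ to each count. So (i) holds with probability at least $1-1/(2n)$.

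The first half of (iii) follows from (8) with $S=\operatorname{supp}x$. The second follows from (i) and Proposition 4(a), because the thickness of a subset of $\Gamma$ is attained by a cube inside $\Gamma$. ∎

**Corollary 8.** *Suppose the conclusions of Theorem 7 hold, and let $y=Ax$ with $x\ge0$ of thickness at most $\tau$. Under (3), iteration (2) converges to $x$. If all $\theta_k=0$ and $x^1\ge0$, then*

$$\|x^{k+1}-x\|_2^2\le(1-n^{-C})\|x^k-x\|_2^2.$$

*Proof.* The first assertion combines Theorem 7(iii) with the convergence theorem of [2] stated in Section 1. For the second, nonexpansiveness of the projection gives

$$\|x^{k+1}-x\|_2^2\le\|x^k-x\|_2^2-\|A(x^k-x)\|_2^2/\|A\|_2^2.$$

Now use (8) with $S=\operatorname{supp}x$, together with $I\le n^C$ and $\|A\|_2\le n^C$. ∎

**Remark 9.** Let each pixel belong to $S$ independently with probability $s/n^d$. Lemma 1 and a union bound over cubes give $\operatorname{th}(S)\le C(s/n^{d-1}+\log n)$ with probability at least $1-1/n$. For $s\ge n^{d-1}$, such supports are therefore handled by $s(\log n)^{O(1)}$ rays. This agrees qualitatively with the experiments in [9].

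## 4. The Ray System for Sparse Images and Its Optimality

A set of $s$ pixels has thickness at most $s^{1/d}$, so Theorem 7 applies to sparse images. For exact recovery of this class, a different system avoids the logarithmic factor when $s\ge(\log n)^d$. Put

$$R=\lceil2s^{1/d}\rceil,\qquad K=R^d,\qquad u=(R,0,\dots,0,1),\qquad V=\{0,\dots,n\}^d.$$

A *coset* means a coset of $\mathbb Zu$ in $\mathbb Z^d$. At most $(R+1)n^{d-1}$ cosets meet $\Gamma$, since each of them contains some $j\in\Gamma$ with $j-u\notin\Gamma$. The row of a ray parallel to $u$ is constant on cosets. All such rows therefore span a space of dimension at most $(R+1)n^{d-1}$.

**Construction 10.** Take rays parallel to $u$ whose rows form a basis of this space. Add $M=\lceil C_3n^{d-1}(s^{1/d}+\log n)\rceil$ independent rays $\ell(a,b)$, with $(a,b)$ uniform in $[0,1]^{d-1}\times[-n,n]^{d-1}$.

**Theorem 11.** *Let $d,n\ge2$ and $1\le s\le n^d$, and let $C_3$ be sufficiently large. With probability at least $1-1/n$, Construction 10 determines every nonnegative image with at most $s$ positive pixels. The least number $I(n,s)$ of rays with this property satisfies*

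$$C^{-1}s^{1/d}n^{d-1}\le I(n,s)\le C(s^{1/d}+\log n)\,n^{d-1}.$$

*Proof.* For the lower bound, apply Proposition 4(b) to a cube of side $\min\{\lfloor s^{1/d}\rfloor,\lfloor n/2\rfloor\}\ge s^{1/d}/3$. It remains to analyze the construction.

*Step 1: nonnegativity confines the error.* Let $x$ have at most $s$ positive pixels, let $x'$ solve (1), and put $h=x'-x$. The function $f_h$ integrates to zero on every line parallel to $u$, so its Fourier transform vanishes on $u^\perp$. The transform of one pixel is nonzero near the origin. Hence $\sum_jh_je^{-\mathrm i\langle j,\xi\rangle}=0$ for small $\xi\in u^\perp$.

Distinct cosets give distinct characters of $u^\perp$, and these are linearly independent on any open set. So $h$ sums to zero on every coset. Since $x'\ge0$, it vanishes on every coset that misses $\operatorname{supp}x$. Consequently $\Delta h$ is supported on at most $2^ds\le K$ cosets.

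Let $\mathcal T$ be the family of nonempty subsets of $V$ contained in $K$ cosets. It suffices to show that the random rays annihilate no $h$ with $\operatorname{supp}\Delta h\in\mathcal T$.

*Step 2: a potential bound.* If $E$ is contained in $K$ cosets, then

$$1+\sum_{p\in E}G(p)\le\Theta:=3^{d+1}R. \tag{15}$$

Indeed, points with $|p|\le R$ contribute at most $2\cdot3^{d-1}R$. On a given coset, consider the points with $G(p)>0$ and $|p|>R$, and choose one of least norm $\alpha$, if any exist. If $G(p+tu)>0$, then $|t|R-\alpha\le\alpha+|t|$, so $|t|\le4\alpha/R$. These points thus contribute at most $(9\alpha/R)\alpha^{1-d}\le9R^{1-d}$. Summing over the $K$ cosets proves (15).

For $T\in\mathcal T$ and $v\in T$, define

$$U(v)=\sum_{w\in T}G(v-w),\qquad F(T)=\sum_{v\in T}\frac1{1+U(v)}.$$

Since $1+U(v)\le\min\{|T|,\Theta\}$, we have $F(T)\ge1$ and $|T|\le\Theta F(T)$.

*Step 3: one support.* Let $\operatorname{supp}\Delta h=T\in\mathcal T$, and put $\varepsilon_v=\frac1{16}(1+U(v))^{-1/(d-1)}$. Call $v\in T$ *isolated* for $a$ if $|\pi_a(v-w)|>4\varepsilon_v$ for all other $w\in T$. By Lemma 3(a), this has probability at least $1/2$.

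For isolated $v$, apply (4) with $\varepsilon=\varepsilon_v$. When $b\in\pi_av+(0,\varepsilon_v)^{d-1}$, its left side has exactly one nonzero term. One of the $2^d$ terms on the right is then nonzero. Hence $b\mapsto\mathcal Xh(\ell(a,b))$ is nonzero on a set of measure at least $2^{-d}\varepsilon_v^{d-1}$ within distance $2\varepsilon_v$ of $\pi_av$. These neighborhoods are disjoint for distinct isolated points. Also, $\mathcal Xh$ vanishes for $b\notin[-n,n]^{d-1}$. Averaging over $a$ gives

$$\mathbb P(\mathcal Xh(\ell)\ne0)\ge\beta:=F(T)/(C_4n^{d-1}). \tag{16}$$

Let $\mathcal H_i$ be the space of $h\in\mathbb R^\Gamma$ with $\operatorname{supp}\Delta h\subset T$ that are annihilated by the first $i$ random rays. Then $\dim\mathcal H_0\le|T|$. Let $\mathcal B_i$ be the event that some $h\in\mathcal H_i$ has $\operatorname{supp}\Delta h=T$. These events decrease with $i$. On $\mathcal B_i$, (16) shows that the next ray lowers the dimension with conditional probability at least $\beta$. So each ray multiplies the expectation of $2^{\dim\mathcal H_i}\mathbf 1_{\mathcal B_i}$ by at most $1-\beta/2$, and

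$$\mathbb P(\mathcal B_M)\le2^{|T|}e^{-\beta M/2}\le\exp\left[-\Big(\frac M{2C_4n^{d-1}}-\Theta\Big)F(T)\right]. \tag{17}$$

*Step 4: all supports.* Put $\Lambda=\log(1+|V|)$. We claim that

$$\sum_{T\in\mathcal T}e^{-(21\Theta+34\Lambda)F(T)}\le1. \tag{18}$$

Fix $t$, and encode an ordering $v_1,\dots,v_t$ of a set $T\in\mathcal T$ as follows. Call position $j$ *old* if $v_j$ shares a coset with an earlier point, and *new* otherwise. For an old position, list the points of $V$ on the cosets of $v_1,\dots,v_{j-1}$. For a new position, list all of $V$. Sort the list by decreasing

$$U_j(v)=\sum_{i<j}G(v-v_i),$$

breaking ties lexicographically, and let $\kappa_j$ be the rank of $v_j$.

The labels old or new and the ranks determine the ordering. Give it the weight $\prod_j(2t)^{-1}(1+\kappa_j/t)^{-2}$, and let $\omega(T)$ be the total weight of the orderings of $T$. Since $\sum_{\kappa\ge1}t^{-1}(1+\kappa/t)^{-2}\le1$, we have $\sum_{|T|=t}\omega(T)\le1$. Jensen's inequality for a uniformly random ordering, with $t!\ge(t/e)^t$, gives

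$$\log\omega(T)\ge-2t-2\,\mathbb E\sum_j\log(1+\kappa_j/t). \tag{19}$$

Call position $j$ *good* if $j\ge2$, $U(v_j)\ge1$ and $U_j(v_j)\ge\frac{j-1}{2t}U(v_j)$. At a good position, sum $U_j$ over the first $\kappa_j$ points of the list. This sum is at least $\kappa_jU_j(v_j)$. It is at most $(j-1)\Theta$ in the old case, by (15), and at most $(j-1)3^d\kappa_j^{1/d}$ in the new case, by Lemma 3(c). We obtain, respectively,

$$\frac{\kappa_j}t\le\frac{2\Theta}{U(v_j)},\qquad \frac{\kappa_j}t\le\Big(\frac tK\Big)^{1/(d-1)}\Big(\frac{2\Theta}{U(v_j)}\Big)^{d/(d-1)}.$$

Thus $1+\kappa_j/t\le(1+2\Theta/U(v_j))^2$, with an extra factor $1+t/K$ on the right in the new case. There are at most $K$ new positions. The good positions therefore contribute at most

$$K\log(1+t/K)+\sum_{v:\,U(v)\ge1}\frac{4\Theta}{U(v)}\le t+8\Theta F(T)$$

to the sum in (19).

Every other position contributes at most $\Lambda$. Let $U(v)\ge1$. Given $v=v_j$, the number $U_j(v)$ is the sum of a sample without replacement, with mean $(j-1)U(v)/(t-1)$. By Lemma 1, the probability that $v$ is not in a good position is at most

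$$\frac1t\Big(1+\sum_{i\ge1}e^{-iU(v)/(8t)}\Big)\le\frac1t+\frac8{U(v)}\le\frac{17}{1+U(v)}.$$

The final bound is trivial when $U(v)<1$. So the remaining positions contribute at most $17\Lambda F(T)$ in expectation.

Using $t\le\Theta F(T)$ in (19), we get $2^{-t}\omega(T)\ge e^{-(21\Theta+34\Lambda)F(T)}$. Summing over $T$ and $t$ proves (18).

Finally, choose $C_3$ so that $M/(2C_4n^{d-1})\ge22\Theta+34\Lambda+\log n$. Since $F(T)\ge1$, (17) and (18) bound the total failure probability by $1/n$. ∎

## 5. Concluding Remarks

In fixed dimension and up to logarithmic factors, the number of rays that model (1) needs for a shape of width at most $n/2$ at an unknown position is its thickness times $n^{d-1}$. One system serves all shapes of a given thickness. On that system, the memory gradient projection algorithm returns the true image under its usual hypothesis (3).

The exponent $(d+2)^2$ has not been optimized, so Theorem 7 is an asymptotic statement. Theorem 11 does not settle the exact order when $s=o((\log n)^d)$. Both constructions assume the exact pixel model and use specially placed rays with subpixel spacing. We do not know whether the area law also holds for independent random rays alone, or for a standard fan-beam scanner.
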